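# Undecidability and hardness of weak ergodicity under arbitrary switching for birth and death processes on $\mathbb Z$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study birth and death processes on $\mathbb Z$ whose generator at each moment is a convex combination of finitely many given generators. The weight condition of Satin, Razumchik, Zeifman and Kovalev can certify weak ergodicity for all such time dependences at once, provided that suitable weights are guessed. We show that no condition of this guess-and-check type is complete. For bounded intensities that are polynomials in $(|i|+1)^{-1/100}$, with rational coefficients periodic on each half-line, weak ergodicity under every time dependence is not semidecidable, even with 22 generators. For rational intensities that are themselves periodic on each half-line, it is PSPACE-hard to distinguish uniform exponential convergence from failure of weak ergodicity. In the second result the data are written in binary and the number of generators is part of the input. In both constructions every time-independent combination is weakly ergodic. The periodic problem on a single half-line always has a positive answer.

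## 1. Introduction

A particle moves on the integers by unit jumps. From position $i$ at time $t$ it jumps to the right with intensity $\lambda_i(t)$ and to the left with intensity $\mu_i(t)$. Its position $X(t)$ is a bilateral non-homogeneous birth and death process (BDP). The standard example is the double-ended queue, in which $X(t)$ is the excess of waiting taxis over waiting passengers.

Satin, Razumchik, Zeifman and Kovalev [1] extended the logarithmic norm method of [2] from $\mathbb Z_+$ to $\mathbb Z$. To weights $\{d_k\}$ with $\inf d_k=1$ they attach functions $\beta_k(t)$ that are linear in the intensities. They prove weak ergodicity when $\int_0^\infty\inf_k\beta_k(t)\,dt=\infty$. Their convergence, concentration and truncation bounds all rest on such weights, and they identify the need to guess the weights as the weakness of the theory.

Suppose that the system has finitely many operating modes, which are alternated or mixed according to a deterministic schedule. By linearity, weights that give $\inf_k\beta_k>0$ in each mode prove weak ergodicity for every schedule. We call a family of modes *stable* if every schedule gives a weakly ergodic process. We ask whether the weight condition can be improved to a complete test for stability, for instance by using several sequences, other norms or nonlinear Lyapunov functions.

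The homogeneous theory suggests a positive answer. Suitable weights give the exact convergence rate of a finite irreducible homogeneous BDP (see [3]). Recurrence in one dimension has explicit criteria [4, 5].

The known negative results concern less restricted models. Stability is undecidable for constrained random walks in $\mathbb Z_+^d$ [6]. Boundedness of matrix products is undecidable [7], and so is the exact value problem for ergodic unobservable Markov decision processes [8]. For continuous-time switched linear systems, asymptotic stability is NP-hard [9], and a recent preprint shows that uniform stability is undecidable [10]. Lower bounds on the complexity of Lyapunov functions are given in [11]. These results do not apply to a single particle with nearest-neighbour jumps, whose dynamics preserves order. We know of no earlier hardness result for that case.

We prove two such results, for classes defined precisely in Section 2.

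- For *algebraic* families with 22 modes, stability is not semidecidable (Theorem 2). Hence no sound system of finite, machine-checkable certificates covers all stable families.
- For *periodic* families, it is PSPACE-hard to distinguish exponential stability from instability (Theorem 3). Hence, even among exponentially stable families, certificates of polynomial length that are checked in polynomial time cannot always exist, unless NP = PSPACE.

It is observed in [1] that the upper bounds lose nothing in passing from $\mathbb Z_+$ to $\mathbb Z$. The decision problem behaves differently: the right half of a periodic family, taken alone, is always stable (Theorem 4).

The main step is a BDP whose state probabilities approximate prescribed monomials and whose mean velocity approximates a prescribed linear combination of them. Motion produced by switching is familiar from Brownian ratchets [12]. We also borrow the encoding of integers by the sine function [13] and the alternate updating of two copies of a variable [14].

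Throughout, $\|\cdot\|$ is the $l_1$-norm and $\|\cdot\|_2$ is the Euclidean norm.

## 2. Preliminaries

A *family* is a finite set of modes $a$, each with positive bounded intensities $\lambda^a_i,\mu^a_i$, $i\in\mathbb Z$. A *schedule* is a measurable function $w(t)=(w_a(t))$ with $w_a\ge0$ and $\sum_a w_a=1$. It defines the BDP $X(t)$ with
$$\lambda_i(t)=\sum_a w_a(t)\lambda_i^a,\qquad \mu_i(t)=\sum_a w_a(t)\mu_i^a .$$
Other quantities with a superscript $a$ are turned into functions of $t$ in the same way.

The distribution $\mathbf p(t)$ of $X(t)$ is the unique $l_1$-solution of the forward Kolmogorov system. The process is *weakly ergodic* if $\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\to0$ for any two initial distributions. A stable family is *exponentially stable* if
$$\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\le Ce^{-\beta t}\sum_k\rho^{|k|}\big(p_k^*(0)+p_k^{**}(0)\big)\tag{1}$$
with constants $C,\beta>0$ and $\rho>1$ that do not depend on the schedule.

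All our families are symmetric, meaning that $\mu^a_{-i}=\lambda^a_i$ for $i\in\mathbb Z$. Such a family is determined by its *right half*, which consists of $\lambda_i^a$ for $i\ge0$ and $\mu_i^a$ for $i\ge1$.

- The family is *periodic* if these intensities are rational numbers depending only on $a$ and $i \bmod N$, for some $N$.
- It is *algebraic* if they are polynomials in $(i+1)^{-1/100}$ whose rational coefficients depend only on $a$ and $i\bmod N$.

In either case the family is described by a finite table of rational numbers written in binary.

Let $\tau$ be the hitting time of $0$, and let $\mathbf p^{(k)}(t)$ be the distribution of $X(t)$ when $X(0)=k$.

**Lemma 1.** *For a symmetric family, any schedule and any $k\ge1$,*
$$\|\mathbf p^{(k)}(t)-\mathbf p^{(-k)}(t)\|=2\mathsf P_k(\tau>t),\qquad \|\mathbf p^{(\pm k)}(t)-\mathbf p^{(0)}(t)\|\le2\mathsf P_k(\tau>t).$$
*Thus $X$ is weakly ergodic if and only if $\mathsf P_k(\tau<\infty)=1$ for every $k\ge1$.*

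*Proof.* The paths with $\tau\le t$ contribute the same symmetric measure to $\mathbf p^{(k)}(t)$ and $\mathbf p^{(-k)}(t)$. The remaining contributions lie on opposite half-lines. This proves the equality.

For the inequality, run independent copies $Y$ from $k$ and $W$ from $0$ until $|W|=Y$. Jumps have unit size and are never simultaneous, so this happens no later than the time $\tau$ at which $Y$ hits $0$. Then put $W=\pm Y$, with the sign they had on meeting, until $\tau$, and put $W=Y$ afterwards. By symmetry this is a valid coupling. The start $-k$ is treated by reflection, and general initial distributions by dominated convergence. ∎

We will simulate the following deterministic control problem. A *program* in variables $\mathbf y\in(0,\infty)^n$ consists of:

- a finite set of *actions* $a$, one of which is denoted by $*$;
- for each action, a vector $v^a$ that is zero or plus or minus a coordinate vector, with $v^*=0$;
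- for each action, a Laurent polynomial $R_a(\mathbf y)$ with rational coefficients, called its reward;
- an integer $\kappa$ larger than the absolute value of every exponent occurring in the rewards.

The modes are the actions together with an *idle* mode $0$, for which $v^0=0$ and $R_0=0$. For $\theta\in(0,1)$ put $\kappa_0=\theta$, and put $\kappa_a=\kappa$ for actions. A schedule determines a trajectory, a discount factor and a payoff:
$$y_l(t)=\exp\int_0^t\sum_a w_av^a_l\,ds,\qquad \delta(t)=\exp\Big(-\int_0^t\sum_a w_a\kappa_a\,ds\Big),$$
$$J_w(T)=\int_0^T\delta(t)\sum_a w_a(t)R_a(\mathbf y(t))\,dt .$$
Call $w$ *unprofitable* if $J_{w(s+\cdot)}(T)\le0$ for all $s,T\ge0$ and all $\theta\in(0,1)$.

A *winning run* is a finite succession of actions, of total duration $\ell$, such that the reward of the current action is zero throughout and $R_*(\mathbf y(\ell))>0$. Its *value* is $\gamma=e^{-\kappa(\ell+1)}R_*(\mathbf y(\ell))$. The run followed by $*$ for at least one unit of time has payoff at least $\gamma$.

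Write $\partial_a=\sum_l v_l^ay_l\,\partial/\partial y_l$.

**Lemma 2.** *Let the set $\mathcal Y$ contain all trajectories.*

*(a) Suppose that a $C^1$ function $\Psi\ge0$ satisfies $\Psi(1,\dots,1)=0$ and, for every action $a$,*
$$R_a+\partial_a\Psi\le\kappa\Psi\quad\text{on }\mathcal Y.\tag{2}$$
*Then every schedule is unprofitable.*

*(b) Suppose that on $\mathcal Y$ we have $R_a\le0$ for $a\ne*$ and $R_*\le1$. Suppose also that, for some $h\in(0,1]$, $R_*\le-3/h$ at all points of $\mathcal Y$ with $\max_l|\ln y_l|\le h$. Then every constant schedule is unprofitable.*

*Proof.* (a) Almost everywhere,
$$\frac d{dt}\big(\delta\Psi(\mathbf y)\big)=\delta\sum_a w_a(\partial_a\Psi-\kappa_a\Psi)\le-\delta\sum_a w_aR_a .$$
Hence $J_w(T)\le-\delta(T)\Psi(\mathbf y(T))\le0$ for every schedule.

(b) Put $\bar\kappa=\sum_a w_a\kappa_a$. Then $|\ln y_l(t)|\le\bar\kappa t$ and $J_w(T)\le w_*\int_0^Te^{-\bar\kappa t}R_*\,dt$. This is nonpositive if $\bar\kappa T\le h$. Otherwise it is at most $w_*\bar\kappa^{-1}\big(1-3(1-e^{-h})/h\big)\le0$. ∎

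## 3. Basic estimates

Consider a walk $Z$ on $\mathbb Z$ with spatial period $2m$ and intensities
$$\lambda_{2j}=\mu_{2j}=\varepsilon,\qquad \lambda_{2j+1}=\frac{\alpha_j(t)+\varepsilon b_j(t)}2,\qquad \mu_{2j+1}=\frac{\alpha_j(t)-\varepsilon b_j(t)}2 .\tag{3}$$
The indices of $\alpha_j$ and $b_j$ are taken modulo $m$.

The even states are slow and hold nearly all the probability. This probability spreads almost uniformly over the even residue classes, whatever the time dependence. The odd classes therefore receive nearly equal inflows and behave like separate scalar systems. The next lemma makes this precise.

**Lemma 3.** *Let $K\ge4$, $2\le m\le K$, $0<\varepsilon\le K^{-3}$, $K^{-1}\le\alpha_j(t)\le K$ and $|b_j(t)|\le K$. Define $u_j$ by*
$$u_j'=1-\alpha_ju_j,\qquad u_j(0)=0 .\tag{4}$$
*Then, for every initial state and every $T\ge0$,*
$$\Big|\mathsf E\big(Z(T)-Z(0)\big)-\frac{2\varepsilon^2}m\int_0^T\sum_{j=0}^{m-1}b_ju_j\,dt\Big|\le3K^5\varepsilon+2K^7\varepsilon^3T .$$

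*Proof.* Let $x_j(t)$ and $o_j(t)$ be the probabilities that $Z(t)\equiv2j$ and $Z(t)\equiv2j+1$ modulo $2m$. Then
$$o_j'=-\alpha_jo_j+\varepsilon(x_j+x_{j+1}),$$
$$x_j'=-2\varepsilon x_j+\tfrac12(\alpha_{j-1}+\varepsilon b_{j-1})o_{j-1}+\tfrac12(\alpha_j-\varepsilon b_j)o_j .$$
The sum $S=\sum_j o_j$ satisfies $S'\le-S/K+2\varepsilon$. Hence
$$\int_0^TS\,dt\le K(1+2\varepsilon T).\tag{5}$$

Put $M_j=x_j+(o_{j-1}+o_j)/2$ and $(\Gamma x)_j=x_{j-1}-2x_j+x_{j+1}$. The vector $M$ is a probability vector, and $\|M-x\|=S$. The $\alpha_j$ cancel from its derivative:
$$M_j'=\tfrac\varepsilon2(\Gamma x)_j+\tfrac\varepsilon2(b_{j-1}o_{j-1}-b_jo_j).$$
Thus $M'=\frac\varepsilon2\Gamma M+g$, where $g$ has zero sum and $\|g\|_2\le\|g\|\le(2+K)\varepsilon S\le2K\varepsilon S$.

On vectors with zero sum, $e^{t\varepsilon\Gamma/2}$ contracts the Euclidean norm at rate $2\varepsilon\sin^2(\pi/m)\ge8\varepsilon/K^2$. Variation of constants and (5) give
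$$\int_0^T\big\|M-\tfrac1m\mathbf 1\big\|_2\,dt\le\frac{K^2}{8\varepsilon}\big(1+2K^2\varepsilon(1+2\varepsilon T)\big)\le\frac{K^2}{4\varepsilon}+\frac{K^4\varepsilon T}2 .$$
Adding (5), we obtain
$$\int_0^T\max_j\big|x_j-\tfrac1m\big|\,dt\le K^2/\varepsilon+K^4\varepsilon T .$$

The difference $f_j=o_j-2\varepsilon u_j/m$ satisfies $f_j'=-\alpha_jf_j+\varepsilon(x_j+x_{j+1}-2/m)$, and $\sum_j|f_j(0)|\le1$. Therefore
$$\sum_j\int_0^T|f_j|\,dt\le K\Big(1+2m\varepsilon\big(K^2/\varepsilon+K^4\varepsilon T\big)\Big)\le3K^4+2K^6\varepsilon^2T .$$
It remains to use $\mathsf E(Z(T)-Z(0))=\varepsilon\int_0^T\sum_jb_jo_j\,dt$ and $|b_j|\le K$. ∎

Now fix a program. List the monomials of its rewards as $\mathbf y^{\nu_0},\dots,\mathbf y^{\nu_{m-1}}$, where we may assume $m\ge2$. Write
$$R_a=\sum_jc_j^a\,\mathbf y^{\nu_j},\qquad C_0=\max_a\sum_j|c_j^a|,\qquad \theta_*=\frac1{m+2\kappa+C_0+4}.$$
For $0<\theta\le\theta_*$, let $Z_\theta$ be the walk (3) with
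$$\varepsilon=\theta^9,\qquad \alpha_j^a=\kappa_a-\langle\nu_j,v^a\rangle,\qquad b_j^a=c_j^a-\theta\alpha_j^a .\tag{6}$$
Here $\alpha_j^0=\theta$, and $1\le\alpha_j^a\le2\kappa$ for actions. The intensities are positive and are polynomials in $\theta$. The total intensity at any state is at most $2\kappa$.

Lemma 3 applies with $K=1/\theta$. Since $\int_0^T\alpha_ju_j\,dt=T-u_j(T)$ and $0\le u_j\le1/\theta$, it yields
$$\Big|\mathsf E\big(Z_\theta(T)-Z_\theta(0)\big)+2\theta^{19}T-\frac{2\theta^{18}}m\int_0^T\sum_jc_ju_j\,dt\Big|\le1+2\theta^{20}T .\tag{7}$$

**Lemma 4.** *(a) If the schedule is unprofitable, then for $\theta\le\theta_*$, $s\ge0$ and $T\ge2\theta^{-19}$,*
$$\mathsf E\big(Z_\theta(s+T)-Z_\theta(s)\mid Z_\theta(s)\big)\le-1 .$$

*(b) Suppose that there is a winning run of duration $\ell$ and value $\gamma$, and let*
$$\Lambda\ge\max\{2,\ \ell+1,\ (3C_0+2)/\gamma\}.\tag{8}$$
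*There is a continuous schedule of period $\Pi=\Lambda^2+\Lambda$, not depending on $\theta$, with the following property. The same conditional expectation is at least $1$ whenever $\theta\le\min\{\theta_*,1/(m\Lambda^4)\}$, both $s$ and $T$ are multiples of $\Pi$, and $T\ge2\theta^{-19}$.*

*Proof.* In both parts we may shift the schedule and assume that the interval starts at time $0$.

(a) By (6), $\exp(-\int_0^t\alpha_j)=\delta(t)\,\mathbf y(t)^{\nu_j}$. Also $u_j(t)=\int_0^t\exp(-\int_s^t\alpha_j)\,ds$. Fubini's theorem gives
$$\int_0^T\sum_jc_ju_j\,dt=\int_0^TJ_{w(s+\cdot)}(T-s)\,ds\le0 .$$
By (7), the mean displacement is at most $1-\theta^{19}T\le-1$.

(b) In each period, use the idle mode for time $\Lambda^2$, then the winning run, and then $*$ until the period ends. Suppose that $0\le u_j\le2$ at the start of a period. After the idle part,
$$\Lambda^2-1\le\Lambda^2-\theta\Lambda^4/2\le u_j\le\Lambda^2+2 .$$
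During the active part $\alpha_j\ge1$. Measuring $t$, $\delta$ and $\mathbf y$ from the start of that part, we therefore have
$$\big|u_j-\Lambda^2\delta(t)\mathbf y(t)^{\nu_j}\big|\le3 .$$
At the end of the period $u_j\le(\Lambda^2+2)e^{-\Lambda}+1<2$, so the assumption holds again for the next period. The integral of $\sum_jc_ju_j$ over the period is at least
$$\Lambda^2\gamma-3C_0\Lambda\ge2\Lambda>\Pi/\Lambda .$$

Altering the schedule on a set of measure $\eta$ within one period changes the final $u_j$ and this integral by $O(\eta)$. This is uniform in $\theta$ and in initial values from $[0,2]$. We may thus replace the jumps of the schedule by short linear interpolations and keep both strict inequalities.

By induction over periods, $\int_0^T\sum_jc_ju_j\,dt\ge T/\Lambda$. Since $2/(m\Lambda)\ge16\theta$, (7) shows that the mean displacement is at least $\theta^{19}T-1\ge1$. ∎

Let $\mathcal F_\theta$ be the periodic family whose right half is given by (3) and (6). Let $\mathcal F_\downarrow$ be the algebraic family obtained from the same formulas by using, at each state $i\ge0$, the parameter
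$$\theta_i=\theta_*(i+1)^{-1/100}.$$

**Theorem 1.** *(a) Under an unprofitable schedule, the processes of $\mathcal F_\downarrow$ and of $\mathcal F_\theta$, $\theta\le\theta_*$, are weakly ergodic. For $\mathcal F_\theta$ the bound (1) holds, with the same constants for all unprofitable schedules.*

*(b) If a winning run exists, then under the schedule of Lemma 4(b) the process of $\mathcal F_\downarrow$ is not weakly ergodic. The same holds for $\mathcal F_\theta$ when $\theta\le\min\{\theta_*,1/(m\Lambda^4)\}$.*

*Proof.* We construct all walks from a Poisson clock of rate $2\kappa$, with an independent uniform variable deciding the move at each ring.

Consider first (a) for $\mathcal F_\theta$, and put $T=2\theta^{-19}$. An increment $\eta$ of $Z_\theta$ over time $T$ has conditional mean at most $-1$. It also satisfies $|\eta|\le\zeta$, where $\zeta$ is the number of rings. For a small $\sigma\in(0,1]$ that does not depend on the schedule, conditionally on the past,
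$$\mathsf Ee^{\sigma\eta}\le1-\sigma+\sigma^2\mathsf E(\zeta^2e^\zeta)\le e^{-\sigma/2}.$$
Started from $k\ge1$, the process $X$ agrees with $Z_\theta$ until $\tau$. Hence
$$\mathsf P_k(\tau>nT)\le\mathsf P_k(Z_\theta(nT)>0)\le e^{\sigma k-\sigma n/2}.$$
Lemma 1 now gives weak ergodicity and (1).

Next consider $\mathcal F_\downarrow$, and let $\tilde X$ be $X$ started from a positive state and stopped at $0$. Put $T_i=2\theta_i^{-19}$ in case (a), and round this number up to a multiple of $\Pi$ in case (b). In both cases $T_i=O(i^{0.19})$. We observe $\tilde X$ at the times $t_{n+1}=t_n+T_{\tilde X(t_n)}$, where $t_0=0$.

Given $\tilde X(t_n)=i$, run $Z_{\theta_i}$ from $i$ with the same clock and the same uniform variables. Let $\zeta$ be the number of rings between $t_n$ and $t_{n+1}$. If $\zeta\le i/2$, every visited state $i'$ is positive and satisfies $|\theta_{i'}-\theta_i|=O(\zeta/i)$. The intensities are polynomials in $\theta$, so, given the clock, the two walks separate with probability $O(\zeta^2/i)$. This bound is trivial when $\zeta>i/2$. The final positions differ by at most $2\zeta$, so their means differ by
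$$O(\mathsf E\zeta^3/i)=O(i^{-0.43}).$$
Write $\eta=\tilde X(t_{n+1})-i$. By Lemma 4 there is an $i_0$ such that, for $i>i_0$, we have $\mathsf E\eta\le-\frac12$ in case (a) and $\mathsf E\eta\ge\frac12$ in case (b).

In case (a) the observed process is nonnegative, so it enters $[0,i_0]$ almost surely. This is true for every starting state and time. From $[0,i_0]$, the probability of hitting $0$ within unit time is bounded below uniformly in time. Repeating these attempts gives $\tau<\infty$ almost surely, and Lemma 1 applies.

In case (b) we use the identity
$$\frac1{1+i+\eta}-\frac1{1+i}=\frac1{(1+i)^2}\Big(-\eta+\frac{\eta^2}{1+i+\eta}\Big).$$
Splitting according to whether $\zeta\le i/2$ gives
$$\mathsf E\frac{\eta^2}{1+i+\eta}\le\frac2i\,\mathsf E(\zeta^2+\zeta^3)\to0\qquad(i\to\infty).$$
After increasing $i_0$, the sequence $1/(1+\tilde X(t_n))$ is therefore a supermartingale until the observed process enters $[0,i_0]$. From $k>i_0$, this entry has probability at most $(1+i_0)/(1+k)<1$. Since $0$ is absorbing, $\mathsf P_k(\tau=\infty)>0$, and weak ergodicity fails by Lemma 1.

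The same argument with $\theta_i\equiv\theta$ proves (b) for $\mathcal F_\theta$. ∎

## 4. Two examples and their consequences

The first example encodes a Diophantine equation. We use Matiyasevich's nine unknowns theorem, proved in [15]: no algorithm decides whether an integer polynomial in nine variables has a zero in positive integers.

**Theorem 2.** *From a nonconstant polynomial $P\in\mathbb Z[y_1,\dots,y_r]$ one can compute an algebraic family with $2r+4$ modes and the following properties.*

1. *Every constant schedule gives a weakly ergodic process.*
2. *If $P$ has no zero in positive integers, the family is stable.*
3. *If $P$ has such a zero, some continuous periodic schedule gives a process that is not weakly ergodic.*

*Consequently, the set of stable algebraic families with 22 modes is not recursively enumerable.*

*Proof.* The program has variables $y_1,\dots,y_r,z_1,\dots,z_r,\phi$, and in this proof $\mathbf y=(y_1,\dots,y_r)$. Let $D$ be the degree of $P$, and let $H$ be the sum of the absolute values of its coefficients. Put
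$$q=(\phi-1)^2+(\phi-2)^2,\qquad G=\sum_l(y_l-z_l)^2(y_l-z_l-1)^2,$$
$$L=2^DDH\,(y_1\cdots y_r)^D .$$
To raise or lower a variable means that $v^a$ is plus or minus its coordinate vector. The actions are as follows.

| Action | Reward |
|---|---|
| raise $y_l$ | $-4y_l(\phi-1)^2$ |
| raise $z_l$ | $-4z_l(\phi-2)^2$ |
| raise $\phi$; lower $\phi$ | $-560\,qG$ |
| $*$ | $(1-4P^2)L^{-2}-30(\phi-2)^2$ |

Choose $\kappa\ge14$ larger than the absolute values of all exponents. With the idle mode there are $2r+4$ modes, and we take the family $\mathcal F_\downarrow$. All trajectories lie in $\mathcal Y=\{y_l\ge1,\ z_l\ge1,\ \phi>0\}$, where $L\ge1$.

*Property 1.* If $|\ln\phi|\le1/3$, then $\phi<1.4$ and $R_*\le-9$. So Lemma 2(b) applies with $h=1/3$, and Theorem 1(a) gives the claim.

*Property 3.* Let $\mathbf g$ be a zero of $P$ in positive integers. Starting from $\mathbf y=\mathbf z=(1,\dots,1)$ and $\phi=1$, repeat these steps:

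- increase by one each $y_l$ that is smaller than $g_l$;
- raise $\phi$ to $2$, and stop if $\mathbf y=\mathbf g$;
- raise each $z_l$ to $y_l$;
- lower $\phi$ to $1$.

Whenever $\phi$ moves, each $y_l-z_l$ is $0$ or $1$. Hence all rewards along the way vanish, and at the end $R_*=L^{-2}>0$. This is a winning run, and Theorem 1(b) applies.

*Property 2.* Put
$$A=\sum_l\sin^2\pi y_l,\qquad B=\sum_l\sin^2\pi z_l,\qquad \Psi=(\phi-1)^2A+(\phi-2)^2B .$$
By Lemma 2(a) and Theorem 1(a), it suffices to check (2).

For raising $y_l$ we have $\partial_a\Psi\le\pi y_l(\phi-1)^2\le-R_a$. Raising $z_l$ is treated in the same way.

For the actions on $\phi$, note that $\operatorname{dist}(x,\{0,1\})\le2|x(x-1)|$ for all real $x$. It follows that
$$\big||\sin\pi y_l|-|\sin\pi z_l|\big|\le2\pi\,|(y_l-z_l)(y_l-z_l-1)| .$$
Squaring and summing gives $\max(A,B)\le2\min(A,B)+80G$. By the Cauchy–Schwarz inequality,
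$$\phi=2(\phi-1)-(\phi-2)\le\sqrt{5q},\qquad|\phi-1|+|\phi-2|\le\sqrt{2q}.$$
Since $q\min(A,B)\le\Psi$, we obtain
$$|\partial_a\Psi|=2\phi\,|(\phi-1)A+(\phi-2)B|\le7q\max(A,B)\le14\Psi+560\,qG,$$
which is (2).

For $*$ only points with $R_*>0$ matter. At such a point $|P(\mathbf y)|<1/2$ and $\phi>3/2$. Let $\mathbf g$ be a nearest integer point to $\mathbf y$. Its coordinates are positive, so $|P(\mathbf g)|\ge1$.

On the segment from $\mathbf y$ to $\mathbf g$ the $l$-th coordinate lies in $[1,2y_l]$, so the gradient of $P$ has $l_1$-norm at most $L=L(\mathbf y)$ there. Hence $|y_l-g_l|\ge1/(2L)$ for some $l$. As $|\sin\pi y_l|\ge2|y_l-g_l|$, we get $A\ge L^{-2}$. Thus $R_*\le L^{-2}\le4\Psi$, and (2) is proved.

Finally, take $r=9$. The polynomials with a zero form a recursively enumerable set that is not recursive. Its complement is therefore not recursively enumerable. ∎

The same proof shows that $P$ has no zero in positive integers if and only if $\mathcal F_\theta$ is exponentially stable for every $\theta\in(0,\theta_*]$. So this one-parameter question about spatially periodic intensities is also undecidable.

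The second example concerns a single periodic family. The *solution graph* of a Boolean formula has the satisfying assignments as vertices, two of them being adjacent when they differ in one variable. Gopalan, Kolaitis, Maneva and Papadimitriou [16] proved that the following problem is PSPACE-complete: given a formula in conjunctive normal form with at most three literals per clause, and two satisfying assignments, decide whether they are connected in the solution graph.

**Theorem 3.** *From such a formula and two distinct satisfying assignments one can compute, in polynomial time, a periodic family with the following properties.*

1. *The bound (1) holds uniformly over constant schedules.*
2. *If the assignments are not connected, the family is exponentially stable.*
3. *If they are connected, some continuous periodic schedule gives a process that is not weakly ergodic.*

*Consequently, it is PSPACE-hard to distinguish exponentially stable periodic families from unstable ones.*

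*Proof.* Let the formula have $n$ variables. After negating variables, we may assume that the assignments are $\mathbf 0$ and $\mathbf g\ne\mathbf 0$. We may also assume that no clause contains a variable twice. For a variable $l$ of a clause $\mathcal C$, let $\sigma_{\mathcal C,l}\in\{0,1\}$ be the value that satisfies its literal. Put
$$h=2^{-n},\qquad \xi_l=\frac{y_l-1}h,\qquad F=\sum_{\mathcal C}\prod_{l\in\mathcal C}(\xi_l-\sigma_{\mathcal C,l})^2 .$$
For each $l$ there are actions that raise and lower $y_l$, both with reward $-5000\,y_lF/h$. The remaining reward is
$$R_*=1-\frac{30}h\sum_l(\xi_l-g_l)^2 .$$
Take $\kappa=4$, $\Lambda=3000(3C_0+2)$ and $\theta=\min\{\theta_*,1/(m\Lambda^4)\}$. There are polynomially many monomials, and all coefficients have polynomial binary length. So $\mathcal F_\theta$ can be computed in polynomial time.

*Property 1.* If $\max_l|\ln y_l|\le h/4$, then every $\xi_l\le e^{1/4}-1<0.29$. Some $g_l$ equals $1$, so $R_*\le1-15/h\le-12/h$. Apply Lemma 2(b) with $h/4$ in place of $h$, and then Theorem 1(a).

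*Property 3.* Move $\xi$ along a simple path from $\mathbf 0$ to $\mathbf g$ in the solution graph. On each edge, every clause is satisfied by a variable that does not change, so $F=0$. Each edge takes time $\ln(1+h)\le h$, and $R_*=1$ at the end. This is a winning run with $\ell\le1$ and $\gamma\ge e^{-8}>1/3000$. Thus (8) holds and Theorem 1(b) applies.

*Property 2.* Let $\mathcal S$ be the component of $\mathbf 0$ in the solution graph. Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$, equals $1$ on $[2/3,\infty)$, and has $|\chi'|\le6$. Let $\omega\in\{0,1\}^n$ have independent coordinates with $\mathsf P(\omega_l=1)=\chi(\xi_l)$, and put
$$\Psi=\mathsf P(\omega\notin\mathcal S).$$
This is a $C^1$ function that vanishes at $\xi=\mathbf 0$ and satisfies $|\partial\Psi/\partial\xi_l|\le6$.

Suppose that $F<3^{-6}$ at a point $\xi$. Then each clause has a variable with $|\xi_l-\sigma_{\mathcal C,l}|<1/3$. Fix at $0$ the coordinates with $\xi_l<1/3$, and fix at $1$ those with $\xi_l>2/3$. The resulting subcube consists of satisfying assignments and is connected. It is therefore contained in $\mathcal S$ or disjoint from it. At all nearby points $\omega$ lies in this subcube, so $\Psi$ is locally constant.

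Hence, at every point, an action that moves $y_l$ satisfies
$$|\partial_a\Psi|\le6\cdot3^6\,y_lF/h\le-R_a .$$
If $R_*>0$, then all $|\xi_l-g_l|<1/3$. In that case $\omega=\mathbf g\notin\mathcal S$ and $R_*\le1=\Psi$. This proves (2), and Lemma 2(a) and Theorem 1(a) finish the argument.

The last assertion follows because PSPACE is closed under complement. ∎

A *certificate system* is an algorithm that takes a family and a finite string, and accepts only if the family is stable. The string may, for example, describe weight sequences or Lyapunov functions, together with a formal proof of the inequalities required of them.

**Corollary 1.** *(a) For every certificate system there is a stable algebraic family with 22 modes for which no string is accepted.*

*(b) Suppose that a certificate system runs in polynomial time and accepts every exponentially stable periodic family with some string of polynomial length. Then* NP = PSPACE.

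*Proof.* If (a) failed, running the system on all strings in parallel would semidecide stability, contrary to Theorem 2. Under the assumption of (b), Theorem 3 places a PSPACE-complete problem in NP. ∎

The failure of weak ergodicity in Theorem 3 needs both half-lines.

**Theorem 4.** *Let the walk $Z$ on $\mathbb Z$ have measurable time-dependent intensities that are $N$-periodic in the state and lie between two positive constants. Let $X$ be the BDP on $\mathbb Z_+$ obtained by setting $\mu_0(t)=0$. Then $X$ is weakly ergodic. In particular, the right half of any periodic family is weakly ergodic under every schedule.*

*Proof.* We first couple two copies of $Z$ at unit time steps, using the Mineka coupling (see [17]). In unit time each displacement $0,1,\dots,N$ has probability at least some $\varrho>0$, uniformly in the starting state and time.

Run the copies independently until they are congruent modulo $N$, which happens almost surely. From then on their displacements have the same law. Couple the displacements as $(0,N)$ and $(N,0)$ with probability $\varrho$ each, and identically otherwise. The difference is a lazy simple random walk on $N\mathbb Z$, so the copies meet almost surely.

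Thus $Z$ is weakly ergodic from every starting time. The probability that $Z\to+\infty$ is then independent of the starting state and time. By Lévy's zero–one law it is $0$ or $1$.

Suppose that it is $0$. Then $Z$ returns below some level at arbitrarily large times. Since the intensities are bounded below, $Z$ hits $0$ almost surely from every $k\ge1$, and so does $X$. By that time $X$ has met an independent copy started from $0$. This proves weak ergodicity.

Suppose that it is $1$. Suppressing the jumps from $0$ to $-1$ gives a monotone coupling with $X\ge Z$, so $X\to\infty$ almost surely. Given two initial distributions and $\eta>0$, choose $s$ such that each of the two processes avoids $0$ after time $s$ with probability at least $1-\eta$. After $s$, each then agrees with a copy of $Z$ with at least that probability. Weak ergodicity of $Z$ gives $\limsup_{t\to\infty}\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\le4\eta$. ∎

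## 5. Conclusion

The weight condition of [1] is sufficient for weak ergodicity under all schedules, and it cannot be extended to a complete checkable condition on the algebraic class. On the periodic class, where our stable examples converge exponentially fast, it cannot be extended to a complete condition with short, efficiently checked certificates unless NP = PSPACE. The difficulty comes from time dependence, since every homogeneous process in our examples is weakly ergodic.

These lower bounds concern all schedules at once and do not address a single prescribed schedule. The intensities in Theorem 2 are positive but not bounded away from zero. Theorem 3 uses exponentially small intensities and a growing number of modes. We do not know whether stability of a single periodic family is decidable, or whether two modes suffice in either theorem.
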